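\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bmu}{\bm\mu}
\newcommand{\DX}{\Delta({\cal X})}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf Sharp Uniform Bounds for the Slow Convergence\\[2mm] in the Arimoto Algorithm}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we bound the error of the Arimoto algorithm after $N$ steps, for every $N$ and every discrete memoryless channel. Let $m$ be the input alphabet size. Let $\kappa$ bound two condition numbers of the channel: a Hoffman constant of the set of capacity achieving input distributions, and the inverse square root of the smallest optimal output probability. Starting from the uniform distribution, for $N\geq\kappa^2\log m$, the distance to that set is $O(\kappa^2\log(mN/\kappa^2)/N)$ and the gap to the capacity is $O(\kappa^2\log^2(mN/\kappa^2)/N^2)$, with absolute constants. For $m\geq4$ and $\kappa\geq34$, both bounds are attained up to absolute constants by a channel depending on $N$. The factor $\log N$ disappears for each fixed channel, and it disappears uniformly for three-input channels of rank three with bounded condition numbers. Thus the $1/N$ order found by Nakagawa, Takei and Watabe for $m=3$ is uniform in the channel, whereas from $m=4$ on the uniform order is $(\log N)/N$.
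\end{abstract}

\noindent Keywords: channel capacity, Arimoto algorithm, convergence speed, non-asymptotic bound, condition number.

\section{Introduction}
The algorithm of Arimoto \cite{ari} and Blahut \cite{bla} produces input distributions $\bl^N$ that converge to a distribution $\bl^\ast$ achieving the capacity $C$ of a discrete memoryless channel. With $m$ input symbols and the uniform initial distribution, the mutual information of $\bl^N$ is within $(\log m)/N$ of $C$. Nakagawa, Takei and Watabe \cite{ntw} traced the slow convergence of $\bl^N$ to type II indices, i.e., unused input symbols that satisfy the Kuhn-Tucker condition with equality. Their main theorem (Theorem 7 of \cite{ntw}) gives the limit of $N(\bl^N-\bl^\ast)$ when $m=3$, the channel matrix has rank $3$, a type II index exists and a certain constant $\rho$ is positive. A limit does not tell how large $N$ must be, however. Nor does it apply to neighboring channels, for which the type II index is usually lost and the convergence is exponential with an arbitrarily poor ratio.

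We will give a bound that holds for all $N$, all alphabet sizes, all ranks and all types of indices (Theorem \ref{th:main}). It involves the channel only through two condition numbers. For fixed condition numbers and a fixed positive initial distribution, it is of order $(\log N)/N$ for the distance to the set of optimal input distributions, and of order $(\log N)^2/N^2$ for the mutual information. Then we will determine when the logarithm is needed. It can be removed for a fixed channel (Theorem \ref{th:fixed}), and from this we recover the theorem of \cite{ntw}. For $m=3$ and rank $3$ it can be removed uniformly, as long as the condition numbers and the initial distribution are controlled (Theorem \ref{th:three}). For $m\geq4$ it cannot. In fact, with the uniform initial distribution and a common bound $\kappa\geq34$ on the condition numbers, our bound is sharp simultaneously in $m$, $\kappa$ and $N\geq\kappa^2\log m$ (Theorem \ref{th:sharp}).

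The basic idea is to follow the sum of the errors of the output distributions, instead of expanding one step of the algorithm about $\bl^\ast$. The squared norm of this sum satisfies an inequality valid from the first step on. That inequality bounds $\sum_{t<N}D(\bl^\ast\|\bl^t)$ by a multiple of $(\log N)^2$, and the convergence speed follows by monotonicity.

\section{Related works}
Exponential convergence to an interior point is studied in \cite{ari},\,\cite{mat},\,\cite{yu}, and it is extended in \cite{ntw} to channels of rank $m$ without type II indices. Recent results on exponential convergence assume a non-degenerate fixed point \cite{wan} or, for quantum channels, a positive definite optimizer \cite{han}. In \cite{fas} the error is shown to decrease geometrically until it reaches a prescribed level, with a ratio that depends on this level.

The closest works are \cite{ntw} and its two sequels. In \cite{nthw} the $1/N$ order is studied for general $m$ through the recurrence formula obtained by truncating the Taylor expansion at the second order. It is also shown there that the $1/N$ order for $\bl^N$ leads to the $1/N^2$ order for the mutual information. In \cite{nth} the $1/N$ order is proved for the truncated recurrence under sign and diagonal dominance assumptions. These are asymptotic results for one channel of rank $m$. Local rates of general Bregman methods at boundary solutions are given in \cite{azi}.

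Some of our tools come from other fields. The sum of residuals is used as a dual variable in the analysis of Bregman iterations for linear inverse problems \cite{brh}. In this way \cite{brb} obtains an $O(1/N)$ bound on the divergence for the entropic Landweber method, under a source condition on the logarithm of a positive solution. Our Lemma \ref{lem:energy} adapts that idea to the Arimoto algorithm, whose objective is not quadratic. Lemma \ref{lem:entropy}, which allows zero or tiny components of $\bl^\ast$, plays the role of a variational source condition \cite{hkps}. Our lower bound uses the fact that a very small component needs a time proportional to its logarithm to recover. This is familiar for mirror flows with small initial values \cite{bpv}; in our channels the algorithm makes the component small by itself.

\section{Channel matrix and condition numbers}
\subsection{Channel capacity}
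We mostly keep the notation of \cite{ntw}. The channel matrix $\Phi$ has $m\geq2$ rows $P^i=(P^i_1,\cdots,P^i_n)$, which are probability vectors, and it has no zero column. Its rank is arbitrary. The set of input distributions, written as row vectors, is $\DX$. Logarithms are natural and act on vectors componentwise, $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence, and a dot denotes the standard inner product. The mutual information is $I(\bl)=\sum_i\lambda_iD(P^i\|\bl\Phi)$, its maximum over $\DX$ is $C$, and $\Lambda^\ast$ is the set of maximizers. For every positive output distribution $Q$,
\begin{align}
\sum_i\lambda_iD(P^i\|Q)=I(\bl)+D(\bl\Phi\|Q).\label{eq:comp}
\end{align}

{\it Theorem} (Kuhn-Tucker condition, \cite{gal}, Theorem 4.5.1) A distribution $\bl$ belongs to $\Lambda^\ast$ if and only if there is a constant such that $D(P^i\|\bl\Phi)$ is at most this constant for all $i$, with equality when $\lambda_i>0$. The constant is then $C$.

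\medskip

Let $Q^\ast$ be the output distribution of a maximizer. It is positive, since $D(P^i\|Q^\ast)<\infty$ for all $i$. Put $g_i\equiv C-D(P^i\|Q^\ast)\geq0$. By (\ref{eq:comp}),
\begin{align}
C-I(\bl)=\bm g\cdot\bl+D(\bl\Phi\|Q^\ast).\label{eq:gap}
\end{align}
Hence $\Lambda^\ast=\{\bl\in\DX\,|\,\bl\Phi=Q^\ast,\ \bm g\cdot\bl=0\}$. We measure the error of an input distribution by
\begin{align*}
d(\bl)\equiv\min_{\bl'\in\Lambda^\ast}\|\bl-\bl'\|_1.
\end{align*}

\subsection{Condition numbers}
We call a number $\kappa\geq1$ {\it admissible} for $\Phi$ if
\begin{align}
d(\bl)\leq\kappa\|\bl\Phi-Q^\ast\|_1+\kappa^2\,\bm g\cdot\bl\quad\mbox{for all }\bl\in\DX.\label{eq:kappa}
\end{align}
The second condition number is
\begin{align*}
\beta\equiv\Big(\min_jQ^\ast_j\Big)^{-1/2}.
\end{align*}

\begin{lemma}\label{lem:cond}
{\rm(a)} Every channel matrix has an admissible number.

{\rm(b)} If ${\rm rank}\,\Phi=m$, then $\Lambda^\ast$ is one point, and the following number is admissible:
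\begin{align*}
\kappa_0\equiv\max\Big\{\|\bmu\|_1/\|\bmu\Phi\|_1\ \Big|\ \bmu\neq\bm0,\ \sum_i\mu_i=0\Big\}.
\end{align*}

{\rm(c)} $Q^\ast_j\geq\min_iP^i_j$ and $Q^\ast_j\geq(2m)^{-1/\max_iP^i_j}$.
\end{lemma}
\pf Hoffman's theorem \cite{hof} states that the distance from a point to the solution set of a feasible finite system of linear equations and inequalities is at most a constant $H$ times the total violation of the system at that point. For the system defining $\Lambda^\ast$, the violation at $\bl\in\DX$ is $\|\bl\Phi-Q^\ast\|_1+\bm g\cdot\bl$. So $\max\{1,H\}$ is admissible, which is (a). Statement (b) holds because $\bmu\mapsto\bmu\Phi$ is injective and does not increase $\|\cdot\|_1$. The first inequality of (c) is clear. For the second, merge all outputs other than $j$ to obtain $\log m\geq C\geq D(P^i\|Q^\ast)\geq P^i_j\log(1/Q^\ast_j)-\log2$.\fin

Thus, for rank $m$, both condition numbers can be bounded without knowing $\Lambda^\ast$. They are bounded on every compact set of such channel matrices. From now on, $\kappa$ denotes any admissible number.

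\begin{lemma}\label{lem:conv}
If $x\geq0$ and $C-I(\bl)\leq3x^2$, then $d(\bl)\leq4\kappa x$.
\end{lemma}
\pf Since $d(\bl)\leq2$, we may assume $\kappa x\leq1/2$. By (\ref{eq:gap}), (\ref{eq:kappa}) and Pinsker's inequality, $d(\bl)\leq\sqrt6\,\kappa x+3\kappa^2x^2\leq4\kappa x$.\fin

\section{Arimoto algorithm}
\subsection{Definition and monotonicity}
Let $\bl^0\in\DX$ have positive components, and put
\begin{align*}
\ell\equiv\log\big(1/\min_i\lambda^0_i\big)\geq\log2.
\end{align*}
For the uniform distribution, $\ell=\log m$. With $Q^N\equiv\bl^N\Phi$, the algorithm is
\begin{align}
\lambda^{N+1}_i=\frac{\lambda^N_i\exp D(P^i\|Q^N)}{Z_N},\qquad Z_N\equiv\sum_i\lambda^N_i\exp D(P^i\|Q^N).\label{eq:alg}
\end{align}
We write $G_N\equiv C-I(\bl^N)$. The next lemma is essentially due to Arimoto \cite{ari}. We include the proof to have it in the form that we need.

\begin{lemma}\label{lem:basic}
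The sequence $\bl^N$ converges to some $\bl^\ast\in\Lambda^\ast$. Put $\delta_N\equiv D(\bl^\ast\|\bl^N)$ and $E_N\equiv\delta_N+G_N$. Then $G_N$ is non-increasing, $0\leq C-\log Z_N\leq G_N$, and for $0\leq s\leq N$,
\begin{align}
&\sum_{t\geq s}\big(G_t+D(Q^\ast\|Q^t)\big)\leq E_s,\qquad E_{s+1}\leq\delta_s\leq E_s\leq\ell,\label{eq:sum}\\
&(N-s)G_N\leq\delta_s.\label{eq:tail}
\end{align}
Every $\bl'\in\Lambda^\ast$ vanishes wherever $\bl^\ast$ does, and
\begin{align}
\sum_{i:\lambda^\ast_i>0}\lambda'_i\log(\lambda^\ast_i/\lambda^s_i)=\delta_s.\label{eq:pyth}
\end{align}
\end{lemma}
\pf Jensen's inequality gives $I(\bl^N)\leq\log Z_N$. By (\ref{eq:comp}), (\ref{eq:alg}) and the data processing inequality,
\begin{align*}
\log Z_N=I(\bl^{N+1})+D(Q^{N+1}\|Q^N)-D(\bl^{N+1}\|\bl^N)\leq I(\bl^{N+1}).
\end{align*}
So $G_{N+1}\leq C-\log Z_N\leq G_N$. For $\bl'\in\Lambda^\ast$, again by (\ref{eq:comp}),
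\begin{align}
D(\bl'\|\bl^N)-D(\bl'\|\bl^{N+1})=C-\log Z_N+D(Q^\ast\|Q^N)\geq G_{N+1}+D(Q^\ast\|Q^N).\label{eq:fejer}
\end{align}
Hence $G_N\to0$, and any limit point $\bl^\ast$ lies in $\Lambda^\ast$. The non-increasing sequence $D(\bl^\ast\|\bl^N)$ tends to $0$ along a subsequence, so $\bl^N\to\bl^\ast$.

Since $G_0\leq C\leq-\sum_i\lambda^\ast_i\log\lambda^\ast_i$, we have $E_0\leq-\bl^\ast\cdot\log\bl^0\leq\ell$. The rest of (\ref{eq:sum}) and (\ref{eq:tail}) follows by summing (\ref{eq:fejer}) with $\bl'=\bl^\ast$.

The boundedness of $D(\bl'\|\bl^N)$ gives the statement on the zeros of $\bl'$. By the equality in (\ref{eq:fejer}), $\bl'\cdot(\log\bl^N-\log\bl^s)$ does not depend on $\bl'\in\Lambda^\ast$, so it equals $\delta_s-\delta_N$. Letting $N\to\infty$, we obtain (\ref{eq:pyth}).\fin

\subsection{Type of index}
As in \cite{ntw}, an index $i$ is of type I if $\lambda^\ast_i>0$, of type II if $\lambda^\ast_i=g_i=0$, and of type III if $g_i>0$. The corresponding sets are ${\cal I}_{\rm I}$, ${\cal I}_{\rm II}$ and ${\cal I}_{\rm III}$. The type is sensitive to small changes of $\Phi$.

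\begin{example}\label{ex:1}
\rm Consider
\begin{align*}
\Phi_a=\begin{pmatrix}0.8&0.1&0.1\\0.1&0.8&0.1\\a&a&1-2a\end{pmatrix},\qquad0.25\leq a\leq0.35.
\end{align*}
The values $a=0.25,\,0.3,\,0.35$ give the matrices printed in Examples 1--3 of \cite{ntw}. Let $Q=(0.45,0.45,0.1)$. Index $3$ is of type I, II or III according as $D(P^3\|Q)$ is larger than, equal to or smaller than $D(P^1\|Q)\approx0.3099$. Type II occurs for only one value of $a$. At exactly $a=0.3$ we have $D(P^3\|Q)\approx0.3112$, so rounding the entries is already enough to change the type. We look for one bound that covers the whole family.
\end{example}

\section{Accumulated error of the output distributions}
\subsection{One step of the algorithm}
On $\mathbb R^n$ we use $\langle u,v\rangle\equiv\sum_jQ^\ast_ju_jv_j$ and $\|u\|_\ast\equiv\langle u,u\rangle^{1/2}$. Then
\begin{align}
\sum_jQ^\ast_j|u_j|\leq\|u\|_\ast,\qquad\|u\|_\infty\leq\beta\|u\|_\ast.\label{eq:norms}
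\end{align}
For $\bm c\in\mathbb R^m$, let $\zeta(\bm c)_j\equiv(\bm c\Phi)_j/Q^\ast_j$. Define
\begin{align*}
z^t\equiv\zeta(\bl^t-\bl^\ast),\qquad e^t_j\equiv z^t_j-\log(1+z^t_j),
\end{align*}
so that $z^t_j-e^t_j=\log(Q^t_j/Q^\ast_j)$. We have $e^t_j\geq0$ and $\sum_jQ^\ast_je^t_j=D(Q^\ast\|Q^t)$, hence
\begin{align}
|\langle u,e^t\rangle|\leq\|u\|_\infty D(Q^\ast\|Q^t).\label{eq:e}
\end{align}
The recurrence (\ref{eq:alg}) now reads
\begin{align}
\log(\lambda^{t+1}_i/\lambda^t_i)=-g_i-P^i\cdot(z^t-e^t)+C-\log Z_t.\label{eq:step0}
\end{align}
Therefore, whenever $\sum_ic_i=0$,
\begin{align}
\bm c\cdot\log\bl^{t+1}-\bm c\cdot\log\bl^t=-\bm c\cdot\bm g-\langle\zeta(\bm c),z^t\rangle+\langle\zeta(\bm c),e^t\rangle.\label{eq:step}
\end{align}
This identity is exact. Its last term contains all the nonlinearity, and it is summable over $t$ by (\ref{eq:sum}) and (\ref{eq:e}).

\subsection{A block of steps}
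Fix $s\geq0$ and put $w^t\equiv z^s+\cdots+z^{t-1}$, with $w^s=0$.

\begin{lemma}\label{lem:energy}
Let $T\geq1$, $\bar\bl\equiv T^{-1}\sum_{t=s}^{s+T-1}\bl^t$ and $M\equiv\max_{s\leq t\leq s+T}\|w^t\|_\ast$. Then
\begin{align*}
\sum_{t=s}^{s+T-1}\delta_t+\frac12\|w^{s+T}\|_\ast^2\leq T\big(\delta_s-D(\bar\bl\|\bl^s)\big)+(1+2\beta M)E_s.
\end{align*}
\end{lemma}
\pf Fix $t\geq s$, take $\bm c=\bl^t-\bl^\ast$, and sum (\ref{eq:step}) over the steps $s,\cdots,t-1$. This gives
\begin{align*}
D(\bl^t\|\bl^s)-\delta_s+\delta_t=-(t-s)\,\bm g\cdot\bl^t-\sum_{l=s}^{t-1}\langle z^t,z^l-e^l\rangle.
\end{align*}
We have $\bm g\cdot\bl^t\geq0$, and by (\ref{eq:gap}),
\begin{align*}
\langle z^t,z^t-e^t\rangle=D(Q^t\|Q^\ast)+D(Q^\ast\|Q^t)\leq G_t+D(Q^\ast\|Q^t).
\end{align*}
Thus
\begin{align*}
\delta_t+\sum_{l=s}^t\langle z^t,z^l\rangle\leq\delta_s-D(\bl^t\|\bl^s)+G_t+D(Q^\ast\|Q^t)+\sum_{l=s}^t\langle z^t,e^l\rangle.
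\end{align*}
Sum this over $t=s,\cdots,s+T-1$. The double sum on the left is $\frac12\|w^{s+T}\|_\ast^2+\frac12\sum_t\|z^t\|_\ast^2$. On the right, $\sum_tD(\bl^t\|\bl^s)\geq TD(\bar\bl\|\bl^s)$ by convexity, and the next two terms contribute at most $E_s$ by (\ref{eq:sum}). By (\ref{eq:norms}) and (\ref{eq:e}), the remaining double sum is
\begin{align*}
\sum_{l=s}^{s+T-1}\langle w^{s+T}-w^l,e^l\rangle\leq2\beta M\sum_{l\geq s}D(Q^\ast\|Q^l)\leq2\beta ME_s.
\end{align*}
This proves the lemma.\fin

Next we evaluate the term $\delta_s-D(\bar\bl\|\bl^s)$. For a truncation level $0<\theta<1$, define
\begin{align}
S_s\equiv\log\max_i\frac{\lambda^\ast_i}{\lambda^s_i}\geq0,\qquad L\equiv S_s+\log\frac1\theta,\qquad R\equiv\sum_i\max\{\theta\lambda^s_i-\lambda^\ast_i,\,0\}.\label{eq:SLR}
\end{align}

\begin{lemma}\label{lem:entropy}
For every $\bl\in\DX$, we have $\delta_s-D(\bl\|\bl^s)\leq R+\frac12L\,d(\bl)$.
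\end{lemma}
\pf Let $f_i\equiv\log\max\{\theta,\lambda^\ast_i/\lambda^s_i\}$. Then $\sum_i\lambda^s_ie^{f_i}=1+R$. The divergence of $\bl$ from the distribution $(\lambda^s_ie^{f_i}/(1+R))_i$ is non-negative, so
\begin{align*}
D(\bl\|\bl^s)\geq\bl\cdot\bm f-\log(1+R)\geq\bl\cdot\bm f-R.
\end{align*}
Let $\bl'\in\Lambda^\ast$ be nearest to $\bl$. By (\ref{eq:pyth}), $\delta_s\leq\bl'\cdot\bm f$. Finally, all $f_i$ lie in the interval $[\log\theta,S_s]$ of length $L$ and the components of $\bl'-\bl$ sum to zero, so $(\bl'-\bl)\cdot\bm f\leq\frac12L\,d(\bl)$.\fin

Combining the two lemmas, we can eliminate $M$.

\begin{lemma}\label{lem:block}
For $s\geq0$, $T\geq1$ and $0<\theta<1$,
\begin{align*}
\sum_{t=s}^{s+T-1}\delta_t\leq\frac12(\kappa L+4\beta E_s)^2+2TR+(2+\kappa^2L)E_s.
\end{align*}
\end{lemma}
\pf By (\ref{eq:kappa}), (\ref{eq:norms}), $\bm g\cdot\bl^t\leq G_t$ and (\ref{eq:sum}), we have $Td(\bar\bl)\leq\kappa M+\kappa^2E_s$. So Lemmas \ref{lem:energy} and \ref{lem:entropy} give
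\begin{align}
\sum_{t=s}^{s+T-1}\delta_t+\frac12\|w^{s+T}\|_\ast^2\leq A_1M+A_2,\label{eq:AB}
\end{align}
where $A_1\equiv\frac12\kappa L+2\beta E_s>0$ and $A_2\equiv TR+(1+\frac12\kappa^2L)E_s$. The right hand side is non-decreasing in $T$. Applying (\ref{eq:AB}) to all block lengths up to $T$, we obtain $M^2/2\leq A_1M+A_2$. Hence $M\leq A_1+(A_1^2+2A_2)^{1/2}\leq2A_1+A_2/A_1$, and the right hand side of (\ref{eq:AB}) is at most $2A_1^2+2A_2$.\fin

\section{On convergence speed for an arbitrary channel matrix}
\subsection{Uniform bound}
Define
\begin{align}
K_N\equiv\kappa\Big(\ell+\log\Big(4+\frac N{\kappa^2}\Big)\Big)+4\beta\ell.\label{eq:K}
\end{align}
Taking the whole trajectory as one block, we obtain our main result.

\begin{theorem}\label{th:main}
For every channel matrix, every admissible $\kappa$, every positive initial distribution and every $N\geq1$,
\begin{align*}
d(\bl^N)\leq\frac{4\kappa K_N}N,\qquad C-I(\bl^N)\leq\frac{3K_N^2}{N^2},\qquad D(\bl^\ast\|\bl^N)\leq E_N\leq\frac{3K_N^2}{2N}.
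\end{align*}
\end{theorem}
\pf Use Lemma \ref{lem:block} with $s=0$, $T=N$ and $\theta=(4+N/\kappa^2)^{-1}$. Then $E_0\leq\ell$, $TR\leq N\theta\leq\kappa^2$ and $L\leq L'\equiv\ell+\log(1/\theta)$. Since $L'(L'-\ell)\geq\log8\cdot\log4>2$, we have
\begin{align*}
2\kappa^2+(2+\kappa^2L')\ell\leq(\kappa L')^2+2\ell\leq K_N^2.
\end{align*}
Therefore $\sum_{t<N}\delta_t\leq\frac32K_N^2$. This sum is at least $NE_N$ by (\ref{eq:sum}), and at least $N^2G_N/2$ by (\ref{eq:tail}). The bound on $d(\bl^N)$ follows from Lemma \ref{lem:conv}.\fin

\begin{example}
\rm Return to $\Phi_a$ of Example \ref{ex:1}, and put $b=0.9-2a\in[0.2,0.4]$. For $\bmu=x(1,-1,0)+y(-\frac12,-\frac12,1)$,
\begin{align*}
\|\bmu\|_1=\max\{2|x|,|y|\}+|y|,\qquad\|\bmu\Phi_a\|_1=\max\{1.4|x|,b|y|\}+b|y|.
\end{align*}
So $\kappa_0\leq5$, and $\beta\leq\sqrt{10}$ by Lemma \ref{lem:cond}(c). With the uniform initial distribution, $K_N\leq19.4+5\log(4+N/25)$ for all $a$. At $N=10^6$, Theorem \ref{th:main} guarantees $G_N\leq1.6\times10^{-8}$ throughout the family, while $(\log m)/N\approx1.1\times10^{-6}$.
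\end{example}

\subsection{Convergence of $1/N$ order for a fixed channel matrix}
Lemma \ref{lem:block} can also be applied to blocks of doubling length, with a constant truncation level. We will use the decomposition
\begin{align}
\delta_s=\sum_i\Big(\lambda^\ast_i\log\frac{\lambda^\ast_i}{\lambda^s_i}-\lambda^\ast_i+\lambda^s_i\Big),\label{eq:terms}
\end{align}
in which every term is non-negative. Put $y_s\equiv s\delta_s$.

\begin{lemma}\label{lem:double}
For $s\geq1$, we have $y_{2s}\leq y_s/4+W_s$, where
\begin{align*}
W_s\equiv\big(\kappa(S_s+3)+4\beta E_s\big)^2+2\big(2+\kappa^2(S_s+3)\big)E_s.
\end{align*}
Further, $N^2G_N\leq16y_s/3$ whenever $N/4<s\leq N/2$.
\end{lemma}
\pf Take $\theta=e^{-3}$. The function $x\log x-x+1$ decreases on $[0,1]$. So if $\lambda^\ast_i<\theta\lambda^s_i$, the $i$th term of (\ref{eq:terms}) is at least $(1-4\theta)\lambda^s_i$. Thus $R\leq\theta\delta_s/(1-4\theta)\leq\delta_s/16$. Lemma \ref{lem:block} with $T=s$ gives $s\delta_{2s}\leq s\delta_s/8+W_s/2$, which is the first claim. The second follows from (\ref{eq:tail}) and $s(N-s)\geq3N^2/16$.\fin

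Let $\lambda^\ast_{\min}$ be the smallest positive component of $\bl^\ast$. Since $K_N=O(\log N)$, there is an integer $N_0$ with
\begin{align}
N_0\geq6K_{N_0}^2\max\{1/\lambda^\ast_{\min},\,\beta\}.\label{eq:N0}
\end{align}

\begin{theorem}\label{th:fixed}
In the setting of Theorem $\ref{th:main}$, let $N_0$ satisfy $(\ref{eq:N0})$ and put $K'_N\equiv9\kappa+7K_{N_0}N_0/N$. Then for $N\geq2N_0$,
\begin{align*}
d(\bl^N)\leq\frac{4\kappa K'_N}N,\qquad C-I(\bl^N)\leq\frac{3(K'_N)^2}{N^2}.
\end{align*}
In particular, $\limsup_{N\to\infty}Nd(\bl^N)\leq36\kappa^2$.
\end{theorem}
\pf Let $s\geq N_0$. By Theorem \ref{th:main} and (\ref{eq:N0}), $E_s\leq\frac14\min\{\lambda^\ast_{\min},1/\beta\}$. If $v=\log(\lambda^\ast_i/\lambda^s_i)\geq1$ for some $i$, then the $i$th term of (\ref{eq:terms}) is $\lambda^\ast_i(v-1+e^{-v})\geq\lambda^\ast_{\min}/e>\delta_s$, which is impossible. Hence $S_s\leq1$, and
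\begin{align*}
W_s\leq(4\kappa+1)^2+(2+4\kappa^2)/2\leq28\kappa^2.
\end{align*}
Iterating Lemma \ref{lem:double} from $y_{N_0}\leq\frac32K_{N_0}^2$, we have for $s=N_0,2N_0,4N_0,\cdots$,
\begin{align*}
y_s\leq\frac32\Big(\frac{K_{N_0}N_0}s\Big)^2+\frac{112}3\kappa^2.
\end{align*}
One of these $s$ lies in $(N/4,N/2]$. So $N^2G_N\leq128(K_{N_0}N_0/N)^2+200\kappa^2\leq3(K'_N)^2$, and Lemma \ref{lem:conv} completes the proof.\fin

Theorem \ref{th:fixed} supplies the a priori estimate needed to control the remainder of a Taylor expansion. We record how this leads back to \cite{ntw}. Suppose that ${\rm rank}\,\Phi=m$ and ${\cal I}_{\rm II}\neq\emptyset$. The matrix $\Gamma$ with components $\Gamma_{ii'}\equiv\sum_jP^i_jP^{i'}_j/Q^\ast_j$ is positive definite. For $i\in{\cal I}_{\rm II}$, let $\bm c^i$ be the vector supported on ${\cal I}_{\rm I}\cup\{i\}$ such that $c^i_i=1$ and $\bm c^i\Gamma$ vanishes on ${\cal I}_{\rm I}$. The matrix $A\equiv(\bm c^i\Gamma\cdot\bm c^{i'})_{i,i'\in{\cal I}_{\rm II}}$ is positive definite. Let $\bm\sigma$ be the unique minimizer of $\frac12\bm\sigma A\cdot\bm\sigma-\sum_i\sigma_i$ over non-negative vectors. Clearly $\bm\sigma\neq\bm0$.

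\begin{corollary}\label{cor:limit}
If ${\rm rank}\,\Phi=m$ and ${\cal I}_{\rm II}\neq\emptyset$, then for every positive initial distribution,
\begin{align*}
\lim_{N\to\infty}N(\bl^N-\bl^\ast)=\sum_{i\in{\cal I}_{\rm II}}\sigma_i\bm c^i\neq\bm0.
\end{align*}
\end{corollary}
\pf See Appendix \ref{app:limit}.\fin

For $m=3$ we have $\bm c^3=(-b_1,-b_2,1)$ and $A=\rho$ in the notation of \cite{ntw}. So this is Theorem 7 of \cite{ntw}, and its assumption $\rho>0$ always holds.

\section{Uniform convergence speed in case of $m=3$}
The time $N_0$ in Theorem \ref{th:fixed} is unbounded as $\lambda^\ast_{\min}\to0$, which happens in Example \ref{ex:1}. By Lemma \ref{lem:double}, however, a uniform $1/N$ order only requires that $S_s$ be bounded, i.e., that no component ever fall far below its limit. We will show that this is the case for three input symbols.

\begin{theorem}\label{th:three}
For every $k\geq1$ there is a constant $K(k)$ with the following property. If $m=3$, $n$ is arbitrary, ${\rm rank}\,\Phi=3$ and $\max\{\kappa_0,\beta,\ell\}\leq k$, then for all $N\geq1$,
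\begin{align*}
\|\bl^N-\bl^\ast\|_1\leq\frac{K(k)}N,\qquad C-I(\bl^N)\leq\frac{K(k)}{N^2}.
\end{align*}
\end{theorem}
\pf Take $\kappa=k$. In this proof, $O(1)$ denotes a quantity bounded in terms of $k$ only. Order the indices so that $\lambda^\ast_1\geq\lambda^\ast_2\geq\lambda^\ast_3$.

Since $\|P^1-P^2\|_1\geq2/k$, Pinsker's inequality gives $C\geq I(\frac12,\frac12,0)\geq1/(2k^2)$. The entropy of $\bl^\ast$ is at least $C$, and it tends to $0$ as $\lambda^\ast_2\to0$. Hence $1/\lambda^\ast_2=O(1)$. By (\ref{eq:terms}), $\lambda^\ast_i(\log(\lambda^\ast_i/\lambda^t_i)-1)\leq\delta_t\leq\ell$, so
\begin{align}
|\log\lambda^t_1|+|\log\lambda^t_2|=O(1)\quad\mbox{for all }t.\label{eq:12}
\end{align}

We claim that $S_t=O(1)$ for all $t$. By (\ref{eq:12}), only the case $\lambda^t_3<\lambda^\ast_3$ needs an argument. Then all indices are of type I, so $\bm g=\bm0$. Let $\bm b=(1,-1,0)$, and add a multiple of $\bm b$ to $(-1,0,1)$ to obtain $\bm c=(c_1,c_2,1)$ with $\langle\zeta(\bm c),\zeta(\bm b)\rangle=0$. We have $\|\zeta(\bm c)\|_\ast\leq\|\zeta(-1,0,1)\|_\ast\leq2\beta$. By (\ref{eq:norms}), it follows that $\|\bm c\|_1\leq2k^2$ and $\|\zeta(\bm c)\|_\infty\leq2k^2$.

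For every $l$, the vector $\bl^l-\bl^\ast$ is $(\lambda^l_3-\lambda^\ast_3)\bm c$ plus a multiple of $\bm b$. Thus (\ref{eq:e}) and (\ref{eq:step}) give
\begin{align}
\bm c\cdot\log\bl^{l+1}-\bm c\cdot\log\bl^l\geq(\lambda^\ast_3-\lambda^l_3)\|\zeta(\bm c)\|_\ast^2-2k^2D(Q^\ast\|Q^l).\label{eq:up}
\end{align}
Let $s\geq0$ be the smallest integer such that $\lambda^l_3<\lambda^\ast_3$ for all $s\leq l\leq t$. If $s=0$, then $\lambda^s_3\geq e^{-\ell}\lambda^\ast_3$. If $s>0$, then $\lambda^s_3\geq\lambda^{s-1}_3/Z_{s-1}\geq\lambda^\ast_3/3$, because $Z_{s-1}\leq e^C\leq3$. Summing (\ref{eq:up}) over $s\leq l<t$ and using (\ref{eq:sum}) and (\ref{eq:12}), we obtain
\begin{align*}
\log\lambda^t_3\geq\log\lambda^s_3-O(1)\geq\log\lambda^\ast_3-O(1).
\end{align*}
This proves the claim.

Now $W_s=O(1)$ for all $s$, and $y_1\leq\ell$. By Lemma \ref{lem:double}, $y_s=O(1)$ for $s=1,2,4,\cdots$, and hence $N^2G_N=O(1)$ for $N\geq2$. Also $G_1\leq\ell$. Lemma \ref{lem:conv} gives the bound on $\bl^N-\bl^\ast$.\fin

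\section{Uniform convergence speed in case of $m\geq4$}
With four input symbols, a type II index can push a type I index of small probability far below its limit. We will construct channel matrices for which the resulting delay matches Theorem \ref{th:main}.

\subsection{A family of $4\times4$ channel matrices}
Let $0<\epsilon\leq1/2$, $0<p\leq1/200$ and $h\equiv p/(1-p)$. The output symbols are the four pairs $(\xi,\eta)\in\{-1,1\}^2$. Let $U$ be the uniform distribution on them and $\mathbb E$ its expectation. The functions $\xi,\eta,\xi\eta$ have mean zero and are orthonormal. Define $\Phi_{\epsilon,p}$ by $P^i=(1+\epsilon v_i)/4$, where
\begin{align}
v_1=\alpha\xi-h\eta,\qquad v_2=-\alpha\xi-h\eta,\qquad v_3=\tau(4\xi+\eta+\xi\eta),\qquad v_4=\eta.\label{eq:rows}
\end{align}
The parameters $\alpha\in[1-h,1]$ and $\tau\in[1/6,1/4]$ are chosen in the next lemma. Since $|v_i|\leq3/2$, every entry of $\Phi_{\epsilon,p}$ is at least $1/16$.

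\begin{lemma}\label{lem:family}
We can choose $\alpha$ and $\tau$ so that $\Phi_{\epsilon,p}$ has rank $4$, $\kappa_0\leq17/\epsilon$, $Q^\ast=U$, $\bm g=\bm0$ and
\begin{align*}
\bl^\ast=\Big(\frac{1-p}2,\ \frac{1-p}2,\ 0,\ p\Big).
\end{align*}
\end{lemma}
\pf We have $D(P^i\|U)=\Psi(v_i)$ with the convex functional $\Psi(v)\equiv\mathbb E[(1+\epsilon v)\log(1+\epsilon v)]$. It takes a common value $C_0$ at $\pm\xi$, $\pm\eta$ and $\xi\eta$.

For $\alpha=1-h$ and $\tau=1/6$, both $v_1$ and $v_3$ are convex combinations of these functions, so $\Psi(v_1),\Psi(v_3)\leq C_0$. For $\alpha=1$ and $\tau=1/4$, both have conditional mean $\xi$ given $\xi$, so $\Psi(v_1),\Psi(v_3)\geq C_0$ by Jensen's inequality. By continuity, we can choose $\alpha$ and $\tau$ with $\Psi(v_1)=\Psi(v_3)=C_0$. Then $\Psi(v_2)=C_0$ by symmetry. The stated $\bl^\ast$ satisfies $\sum_i\lambda^\ast_iv_i=0$. Hence it satisfies the Kuhn-Tucker condition with $Q^\ast=U$ and $\bm g=\bm0$.

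If $\sum_i\mu_i=0$, then $\zeta(\bmu)=\epsilon(x_1\xi+x_2\eta+x_3\xi\eta)$, where
\begin{align}
x_1=\alpha(\mu_1-\mu_2)+4\tau\mu_3,\qquad x_2=(h+\tau)\mu_3+(1+h)\mu_4,\qquad x_3=\tau\mu_3.\label{eq:x}
\end{align}
Each of $|x_1|,|x_2|,|x_3|$ is at most $Y\equiv\mathbb E|\zeta(\bmu)|/\epsilon=\|\bmu\Phi_{\epsilon,p}\|_1/\epsilon$. Since $h\leq1/199$, we obtain
\begin{align*}
|\mu_3|\leq6Y,\quad|\mu_4|\leq(2+6h)Y\leq2.1Y,\quad|\mu_1-\mu_2|\leq5.1Y,\quad|\mu_1+\mu_2|\leq8.1Y.
\end{align*}
So $\|\bmu\|_1\leq17Y$. In particular the rows are affinely independent, and for probability vectors this means that the rank is $4$.\fin

Define
\begin{align*}
\bm c\equiv\Big(\frac12+\frac{4\tau}\alpha,\ \frac12-\frac{4\tau}\alpha,\ -2,\ 1\Big).
\end{align*}
Its components sum to zero, $0<c_1\leq1.51$ and $c_2<0$. Near $\bl^\ast$, the quantity $\bm c\cdot\log\bl$ is $\log(\lambda_4/\lambda_3^2)$ up to a bounded term. We will see that it can increase only slowly.

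\begin{lemma}\label{lem:delay}
For $\Phi_{\epsilon,p}$ and any positive initial distribution, $\|\bl^N-\bl^\ast\|_1\leq p$ implies
\begin{align*}
\epsilon^2pN\geq\log\frac1p-\frac12-\bm c\cdot\log\bl^0-\epsilon\ell.
\end{align*}
\end{lemma}
\pf By (\ref{eq:rows}), $\zeta(\bm c)=\epsilon(B\eta-2\tau\xi\eta)$ with $B\equiv1-h-2\tau>0$, so $\|\zeta(\bm c)\|_\infty\leq\epsilon$. By (\ref{eq:x}),
\begin{align*}
\epsilon^{-2}\langle\zeta(\bm c),z^t\rangle=\big(B(h+\tau)-2\tau^2\big)\lambda^t_3+B(1+h)(\lambda^t_4-p).
\end{align*}
The coefficient of $\lambda^t_3$ equals $\tau(1-4\tau)+h(1-h-3\tau)\geq0$, and $0<B(1+h)\leq1$. Hence $\langle\zeta(\bm c),z^t\rangle\geq-\epsilon^2p$. Summing (\ref{eq:step}) and using (\ref{eq:sum}) and (\ref{eq:e}), we have
\begin{align*}
\bm c\cdot\log\bl^N\leq\bm c\cdot\log\bl^0+\epsilon^2pN+\epsilon\ell.
\end{align*}
If $\|\bl^N-\bl^\ast\|_1\leq p$, every component of $\bl^N-\bl^\ast$ is at most $p/2$ in absolute value. So $\lambda^N_4\geq p/2$, $\lambda^N_3\leq p/2$ and $\lambda^N_1\geq0.495$. Since $c_2\log\lambda^N_2\geq0$,
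\begin{align*}
\bm c\cdot\log\bl^N\geq\log\frac2p+1.51\log0.495\geq\log\frac1p-\frac12.
\end{align*}
Comparing the two inequalities proves the lemma.\fin

\subsection{Convergence of $(\log N)/N$ order}
Let ${\cal C}(m,\kappa)$ be the set of channel matrices with $m$ rows, of any rank and any number of columns, for which $\kappa$ is admissible and $\beta\leq\kappa$.

\begin{theorem}\label{th:sharp}
Let $m\geq4$, $\kappa\geq34$ and $N\geq\kappa^2\log m$, and put ${\cal L}\equiv\log(mN/\kappa^2)$. With the uniform initial distribution,
\begin{align*}
\frac1{1156}\,\frac{\kappa^2{\cal L}}N&\leq\sup_{\Phi\in{\cal C}(m,\kappa)}d(\bl^N)\leq24\,\frac{\kappa^2{\cal L}}N,\\[1mm]
\frac1{3\cdot10^6}\,\frac{\kappa^2{\cal L}^2}{N^2}&\leq\sup_{\Phi\in{\cal C}(m,\kappa)}\big(C-I(\bl^N)\big)\leq108\,\frac{\kappa^2{\cal L}^2}{N^2}.
\end{align*}
For $m=4$, the lower bounds already hold over the invertible $4\times4$ channel matrices with $\kappa_0\leq\kappa$ and all entries at least $1/16$.
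\end{theorem}
\pf Since $N/\kappa^2\geq\log4>4/3$, we have $4+N/\kappa^2\leq mN/\kappa^2$ and $\ell=\log m\leq{\cal L}$. Thus $K_N\leq6\kappa{\cal L}$, and Theorem \ref{th:main} gives the upper bounds.

For the lower bounds, put
\begin{align*}
\epsilon\equiv\frac{17}\kappa,\qquad T\equiv\epsilon^2N,\qquad p\equiv\frac{\log(mT)}{4T}\geq\frac{\kappa^2{\cal L}}{1156N}.
\end{align*}
We have $T\geq289\log m>400$, so $p\leq\frac14\big(\frac1{289}+\frac{\log400}{400}\big)<\frac1{200}$.

Let $r\equiv\lfloor(m-1)/3\rfloor\geq m/6$. Form $\Phi$ by repeating the four rows of $\Phi_{\epsilon,p}$ respectively $r$, $r$, $m-1-2r$ and $1$ times. For $\bl\in\DX$, let $\hat\bl\in\mathbb R^4$ be the vector of sums over the four groups. In the rest of the proof, $\bl^\ast$ is the vector in Lemma \ref{lem:family}. A distribution $\bl$ is optimal for $\Phi$ exactly when $\hat\bl=\bl^\ast$. By rescaling within each group, we see that
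\begin{align}
d(\bl)=\|\hat\bl-\bl^\ast\|_1\leq\kappa\|\bl\Phi-U\|_1.\label{eq:lump}
\end{align}
Also $\beta=2$. Hence $\Phi\in{\cal C}(m,\kappa)$.

The sequence $\hat\bl^N$ is the Arimoto sequence of $\Phi_{\epsilon,p}$ with initial distribution $(r,r,m-1-2r,1)/m$. For this distribution $\ell=\log m$, and
\begin{align*}
\bm c\cdot\log\hat\bl^0=\log r-2\log(m-1-2r)\leq-\log r\leq\log6-\log m.
\end{align*}
Suppose that $d(\bl^N)\leq p$. Lemma \ref{lem:delay} and $\epsilon\leq1/2$ give
\begin{align*}
pT\geq\log\frac1p+\frac12\log m-2.3.
\end{align*}
Here $\log(1/p)=\log T-\log(pT)\geq\log T-pT+1$, and $2pT=\frac12\log m+\frac12\log T$. It follows that $\log T\leq2.6$, contradicting $T>400$. Therefore $d(\bl^N)>p$, which is the first lower bound. By (\ref{eq:gap}), Pinsker's inequality and (\ref{eq:lump}), $G_N\geq p^2/(2\kappa^2)$, which gives the second. For $m=4$, no row is repeated and $\Phi=\Phi_{\epsilon,p}$.\fin

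\begin{remark}
\rm Let $m\geq4$ and $34^2\log m\leq N\leq\kappa^2\log m$. Applying Theorem \ref{th:sharp} with $(N/\log m)^{1/2}$ in place of $\kappa$, we see that the supremum of $G_N$ over ${\cal C}(m,\kappa)$ is at least $(\log m)/(3\cdot10^6N)$. So Arimoto's bound has the right order in this range, and $N=\kappa^2\log m$ is where the worst case starts to improve on it.
\end{remark}

\section{Conclusion}
We bounded the error of the Arimoto algorithm at every step, for every discrete memoryless channel and every positive initial distribution, in terms of $\kappa$, $\beta$ and $\ell$. The proof used the accumulated error of the output distributions and needed no classification of the indices.

For a fixed channel, the distance to the optimal set is $O(1/N)$. With the uniform initial distribution, this order is uniform on compact sets of three-input channel matrices of rank three. It fails to be uniform on a compact set of positive invertible $4\times4$ matrices. For $m\geq4$, $\kappa\geq34$ and $N\geq\kappa^2\log m$, we determined the worst case over ${\cal C}(m,\kappa)$ up to absolute constants, both for the input distribution and for the mutual information.

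The numerical constants have not been optimized. Our lower bound uses only channels with $\beta=2$, and we do not know whether the term $\beta\ell$ in (\ref{eq:K}) is necessary when $\beta$ is much larger than $\kappa$.

\appendix

\section{Proof of Corollary \ref{cor:limit}}\label{app:limit}
\pf Here the constants in $O(\cdot)$ may depend on $\Phi$ and $\bl^0$. Put $\bmu^N\equiv\bl^N-\bl^\ast$. By Theorem \ref{th:fixed}, $\bmu^N=O(1/N)$ and $0\leq C-\log Z_N\leq G_N=O(N^{-2})$. Since $P^i\cdot z^N=(\bmu^N\Gamma)_i$ and $e^N=O(N^{-2})$, equation (\ref{eq:step0}) becomes
\begin{align}
\log(\lambda^{N+1}_i/\lambda^N_i)=-g_i-(\bmu^N\Gamma)_i+O(N^{-2}).\label{eq:lin}
\end{align}
So the components of type III decay exponentially, and those of type II change by $O(N^{-2})$ in one step. We can therefore write
\begin{align}
\bmu^N=\sum_{i\in{\cal I}_{\rm II}}\lambda^N_i\bm c^i+\bm\nu^N+O(N^{-2}),\label{eq:dec}
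\end{align}
where $\bm\nu^N$ is supported on ${\cal I}_{\rm I}$ and the last term is the type III part.

Let $\Gamma_{\rm I}$ be the ${\cal I}_{\rm I}$ block of $\Gamma$, and $\Lambda\equiv{\rm diag}(\lambda^\ast_i)_{i\in{\cal I}_{\rm I}}$. Since $\bm c^i\Gamma$ vanishes on ${\cal I}_{\rm I}$, the type I components of (\ref{eq:lin}) give
\begin{align*}
\bm\nu^{N+1}=\bm\nu^N-\bm\nu^N\Gamma_{\rm I}\Lambda+O(N^{-2}).
\end{align*}
The matrix $\Gamma_{\rm I}\Lambda$ is stochastic and is similar to the positive definite matrix $\Lambda^{1/2}\Gamma_{\rm I}\Lambda^{1/2}$. So its eigenvalues lie in $(0,1]$, as in Theorem 2 of \cite{ntw}. The linear part of the last recurrence thus has spectral radius less than $1$, and $\bm\nu^N=O(N^{-2})$.

Put $\bm u^N\equiv(N\lambda^N_i)_{i\in{\cal I}_{\rm II}}$, a bounded sequence of positive vectors. By (\ref{eq:lin}) and (\ref{eq:dec}),
\begin{align*}
\log(u^{N+1}_i/u^N_i)=\frac{1-(\bm u^NA)_i}N+O(N^{-2}).
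\end{align*}
We use Volterra's classical Lyapunov function $V_N\equiv\sum_i(u^N_i-\sigma_i\log u^N_i)$ (see \cite{goh}), which is bounded below. The minimality of $\bm\sigma$ gives $(\bm u-\bm\sigma)\cdot(\bm1-\bm\sigma A)\leq0$ for all non-negative $\bm u$. Hence
\begin{align*}
V_{N+1}-V_N&=\frac1N(\bm u^N-\bm\sigma)\cdot(\bm1-\bm u^NA)+O(N^{-2})\\
&\leq-\frac1N(\bm u^N-\bm\sigma)A\cdot(\bm u^N-\bm\sigma)+O(N^{-2}),
\end{align*}
and so $\sum_N\|\bm u^N-\bm\sigma\|_1^2/N<\infty$.

Suppose that $\|\bm u^N-\bm\sigma\|_1\geq\gamma>0$ for infinitely many $N$. Since $\bm u^{N+1}-\bm u^N=O(1/N)$, there is $\gamma'>0$ such that, for each such $N$, the distance stays at least $\gamma/2$ on $[N,(1+\gamma')N]$. These intervals contribute amounts bounded away from zero to the series, a contradiction. Thus $\bm u^N\to\bm\sigma$, and (\ref{eq:dec}) gives the limit. It is nonzero because its type II part is $\bm\sigma$.\fin

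\end{document}
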